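\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\trans}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ple}{\preccurlyeq}
\newcommand{\pge}{\succcurlyeq}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem*{rmq}{Remark}

\title{Inconsistency of the Gibbs reference posterior in planar Ordinary Kriging with rough Matérn kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

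\begin{document}

\maketitle

\begin{abstract}
The Gibbs reference posterior of an anisotropic Kriging model is the stationary distribution of a sampler that draws each correlation length from its own conditional reference posterior. We show that it can be inconsistent in a well-specified model: Ordinary Kriging in the plane with a Matérn anisotropic geometric kernel of smoothness $\nu<1$, such as the exponential kernel. Suppose the true lengths are about $\lambda$ times the spacing of the $n$ design points, where $\lambda$ exceeds a constant. Under the Gibbs reference posterior, the \emph{logarithm} of each length is then asymptotically exponentially distributed, with mean $\lambda^{\nu n/2}e^{O(n)}$. The lengths thus diverge at least doubly exponentially fast, under fixed-domain and increasing-domain asymptotics alike. We deduce that in this model, for large $n$, no prior yields the Gibbs reference posterior through Bayes' rule.
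\end{abstract}

\section{Introduction}

Kriging represents an unknown function by a Gaussian process. In Ordinary Kriging the process is stationary and its mean is an unknown constant. An anisotropic kernel adds one correlation length per input, and these lengths are the hard part of the inference.

The Objective Bayesian analysis of such models begins with \citet{BDOS01}, who treat a single length $\theta$. They observe that when the mean contains an unknown constant, the integrated likelihood of a rough kernel does not vanish as $\theta\to\infty$. The prior $d\theta/\theta$ then gives an improper posterior, whereas the reference prior gives a proper one. \citet{Mur21} extends propriety to smooth kernels, and \citet{Pau05} studies joint priors on several lengths.

\citet{Mur19} takes another route. He computes the reference posterior of each length given the others, and reconciles these conditional distributions by running a Gibbs sampler on them. Its stationary distribution is the \emph{Gibbs reference posterior}. \citet{Mur18} carries the construction over to unknown means, gives sufficient conditions for existence, and reports good coverage in simulations. His conditions make the likelihood vanish at perfect correlation. He leaves aside Ordinary Kriging with smoothness $\nu<1$, where it does not, and suspects that the distribution may then be undefined. \medskip

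In the plane it turns out to be well defined, and we ask a different question: \emph{does it put its mass where the likelihood does?} One would think so. Both conditional distributions use the correct likelihood, and both conditional priors are proper, with polynomial tails. Their disagreement looks like a matter of priors, which a large sample should settle.

We prove that the answer is no, and we find where the mass goes. For the exponential kernel and $n$ uniform points in a fixed square, a draw from the Gibbs reference posterior satisfies
\[
\log\log\theta_i=\tfrac18\,n\log n+O_{\PP}(n),\qquad i=1,2 .
\]
If the square grows so that the density of points stays constant, and the true lengths are fixed but long enough, then both $\theta_i$ exceed $\exp(e^n)$ with probability tending to one.

The cause is a symmetry. When both lengths are large, the model depends only on their ratio, so the two conditional priors coincide. The sampler then behaves as if the prior on the common scale were $d\theta/\theta$, the very prior that \citet{BDOS01} ruled out. The logarithm of the scale performs a random walk without drift. The walk is reset only when the sampler selects a model that ignores one of the two inputs, and the data make this exponentially rare. \medskip

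Several earlier results are close to ours. \citet{HC96} show that proper conditionals can hide an improper posterior; here the stationary distribution is proper. For iterative imputation, \citet{LGHSK14} prove that incompatible conditional models give consistent estimates, under stability conditions, when each of them is valid. On a fixed planar domain the common scale of the lengths cannot be estimated consistently \citep{Zha04}, and \citet{Li22} describes the resulting posterior in the isotropic case. On a growing domain this obstruction disappears: \citet{Bac14} proves consistency of maximum likelihood over compact parameter sets, for centered processes on perturbed grids. We know of no published large-sample theory for the Gibbs reference posterior. \medskip

In Section \ref{Sec:model} we define the Gibbs reference posterior and check that it exists. In Section \ref{Sec:walk} we describe the sampler near perfect correlation. In Section \ref{Sec:main} we state the main result, an exponential limit law for the logarithms of the lengths. We also show that no prior produces this posterior, a question raised for Simple Kriging by \citet{Mur19}. The longer proofs are in the appendices.

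\section{The Gibbs reference posterior in planar Ordinary Kriging} \label{Sec:model}

\subsection{Definition}

Fix $0<\nu<1$ and put $\delta=1-\nu$. With $\mathcal{K}_\nu$ the modified Bessel function of the second kind, let
\[
K(s)=\frac{2^{1-\nu}}{\Gamma(\nu)}\,s^\nu\mathcal{K}_\nu(s).
\]
For $\nu=1/2$ this is $e^{-s}$. The convention of \citet{Mur18} differs by a constant factor in the lengths.

We parametrize the lengths by $t=(t_1,t_2)\in\R^2$, where $\mu_i=e^{t_i}=1/\theta_i$, and write $|d|_t=(\mu_1^2d_1^2+\mu_2^2d_2^2)^{1/2}$. The design set consists of $x^{(1)},\dots,x^{(n)}\in[0,1]^2$. Its \emph{lags} are the $n(n-1)$ vectors $x^{(k)}-x^{(l)}$ with $k\ne l$. The model is
\[
y\sim\mathcal{N}(\beta\one,\sigma^2\Sigma_t),\qquad (\Sigma_t)_{kl}=K(|x^{(k)}-x^{(l)}|_t).
\]

Let $m=n-1$, and let the columns of the $n\times m$ matrix $W$ be an orthonormal basis of $\one^\perp$. Set $S_t=W\trans\Sigma_tW$, $z=W\trans y$ and $q(t)=z\trans S_t^{-1}z$. We always assume that $y$ is not constant. Integrating $\beta$ and $\sigma^2$ against $d\beta\,d\sigma^2/\sigma^2$ gives, up to a constant factor,
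\begin{equation} \label{Eq:L}
L(t)=|S_t|^{-1/2}\,(q(t)/n)^{-m/2},\qquad \ell(t)=\log L(t).
\end{equation}
The reference prior on $t_i$ given the other coordinate has density proportional to
\begin{equation} \label{Eq:g}
g_i(t)=\sqrt{\Tr\left[(S_t^{-1}\partial_iS_t)^2\right]-\tfrac1m\left(\Tr\left[S_t^{-1}\partial_iS_t\right]\right)^2}.
\end{equation}
Both formulas are from \citet{Mur18}. Neither changes if $S_t$ is multiplied by a smooth positive function of $t$. The conditional reference posteriors are the probability densities in $u$
\[
\pi_1(u|\tau)\propto (Lg_1)(u,\tau),\qquad \pi_2(u|\tau)\propto (Lg_2)(\tau,u).
\]
The Markov kernel $P_y$ picks $i\in\{1,2\}$ with equal probabilities and redraws $t_i$ from $\pi_i$. The Gibbs reference posterior $\pi_G(\cdot|y)$ is its stationary probability distribution.

\subsection{Existence}

We require that the design set have no large excess of close pairs. Put $\alpha=(1+\nu)/2$ and fix $A\geqslant1$.

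\begin{hyp} \label{Hyp:design}
For all $h_1,h_2>0$, the number of lags $d$ with $|d_1|\leqslant h_1$ and $|d_2|\leqslant h_2$ is at most $An\max(v,v^\alpha)$, where $v=nh_1h_2$.
\end{hyp}

The next result covers uniform random designs and grids perturbed by noise with bounded density. It is proved in Appendix \ref{App:matern}.

\begin{prop} \label{Prop:random}
Let the design points be independent, with densities whose sum is at most $An/20$. Then Assumption \ref{Hyp:design} holds with probability tending to $1$ as $n\to\infty$.
\end{prop}

From now on the design set is fixed and satisfies Assumption \ref{Hyp:design}. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\nu$, on $A$, and on $\varepsilon$ in statements that involve it. \emph{All statements are for $n$ large enough in terms of the same quantities.}

\begin{prop} \label{Prop:existence}
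For every nonconstant $y$, the densities $\pi_1$ and $\pi_2$ are well defined and $P_y$ has a unique stationary probability distribution.
\end{prop}

The proof is in Appendix \ref{App:sampler}.

\section{The sampler near perfect correlation} \label{Sec:walk}

Three one-parameter models appear when a length tends to infinity. With $d=x^{(k)}-x^{(l)}$ in entry $(k,l)$, their covariance matrices are
\[
S^{(0)}_s=-W\trans\left((e^{2s}d_1^2+d_2^2)^\nu\right)_{kl}W,\qquad
S^{(i)}_u=W\trans\left(K(e^u|d_i|)\right)_{kl}W\quad(i=1,2).
\]
The first is the \emph{intrinsic model}, with a power variogram. Up to a scalar, it is the limit of $S_t$ when both lengths diverge and $t_1-t_2=s$. Limits of this kind are studied by \citet{BDOS01} and \citet{BATU23}. The other two are the \emph{one-input models}.

For $j=0,1,2$, let $L_j=e^{\ell_j}$ and $\gamma_j$ be the likelihood (\ref{Eq:L}) and the reference prior (\ref{Eq:g}) of the family $S^{(j)}$. Put $w_j=L_j\gamma_j$ and $Z_j=\int_\R w_j$. Let $\bar s$ and $\varsigma^2$ be the mean and variance of the density $w_0/Z_0$, and define
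\begin{equation} \label{Eq:Lambda}
\kappa_i=\frac{Z_i}{Z_0+Z_i},\qquad \kappa=\kappa_1+\kappa_2,\qquad \Lambda=\frac{\varsigma}{\sqrt\kappa}.
\end{equation}
The statistic $\Lambda=\Lambda(y)$ can be computed from one-dimensional integrals. Finally, let
\[
\tilde\pi_1(u|\tau)=\frac{w_0(u-\tau)+w_1(u)}{Z_0+Z_1},\qquad
\tilde\pi_2(u|\tau)=\frac{w_0(\tau-u)+w_2(u)}{Z_0+Z_2}.
\]

\begin{prop} \label{Prop:walk}
For every nonconstant $y$ and $j=0,1,2$, we have $n^{-C}\leqslant Z_j/\sup L_j\leqslant n^C$ and $w_j(u)/Z_j\leqslant n^Ce^{-2\delta|u|}$. Moreover, for $i=1,2$ and $\tau\leqslant0$,
\begin{equation} \label{Eq:approx}
\int_\R e^{\delta|u|/8}\,\left|\pi_i(u|\tau)-\tilde\pi_i(u|\tau)\right|du\leqslant n^Ce^{\delta\tau/4}.
\end{equation}
\end{prop}

This is proved in Appendix \ref{App:sampler}. What matters is that the same function $w_0$ occurs in $\tilde\pi_1$ and $\tilde\pi_2$. Updating $t_1$ and then $t_2$ adds to $t_2$ the difference of two independent draws from $w_0/Z_0$, whatever the data. The exception is a \emph{reset}, that is, a draw from $w_i/Z_i$, which has probability $\kappa_i$. Between resets, the walk travels a distance of order $\Lambda$.

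\section{Large-sample behavior in the well-specified model} \label{Sec:main}

\begin{hyp} \label{Hyp:data}
The data follow $\mathcal{N}(\beta\one,\sigma^2\Sigma_{t^*})$. The true lengths lie in $[\vartheta/A,A\vartheta]$, where $n^{-1/2}\leqslant\vartheta\leqslant1$.
\end{hyp}

Put $\lambda=\vartheta\sqrt n$, which measures the true lengths in units of the design spacing. Fixed-domain asymptotics keep $\vartheta$ fixed. Increasing-domain asymptotics keep $\lambda$ fixed, as one sees by dilating the square by $\sqrt n$. Our constants do not depend on $\vartheta$, so all intermediate regimes are covered too. Since $\pi_G$ and $\Lambda$ are unchanged when $y$ is shifted or rescaled, we take $\beta=0$ and $\sigma^2=1$.

\subsection{Shape of the integrated likelihood}

Define $\mu_c=e^{\tau_c}$ by $\mu_c^{2+2\nu}=n\vartheta^{-2\nu}$, so that $1\leqslant\mu_c\leqslant\sqrt n$. The following estimates are proved in Appendix \ref{App:likelihood}.

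\begin{prop} \label{Prop:shape}
Let $\varepsilon>0$ and $s_1\geqslant1$. Under Assumptions \ref{Hyp:design} and \ref{Hyp:data}, the following hold with probability at least $1-\varepsilon\vartheta$. Only $C'$ and the threshold on $n$ depend on $s_1$.
\begin{enumerate}[(a)]
\item For all $t$, $\ \ell(t)\leqslant\nu m\,(\log\lambda-|t_1-t_2|/2)_++Cn$.
\item For $t_1,t_2\geqslant\tau_c$, $\ \left|\ell(t)-\frac{(1+\nu)m}{2}(\log n-t_1-t_2)_+\right|\leqslant Cn$.
\item For $\tau\leqslant\tau_c$, $\ \ell(\tau,\tau)\geqslant\nu m\log\lambda-Cn$.
\item For $|t_1-t_2|\leqslant s_1$ and $t_2\leqslant\tau_c+s_1$,
$\ |\ell(t)-\ell_0(t_1-t_2)|\leqslant C'\left(ne^{(t_2-\tau_c)/4}+n^{3/4}\log n\right)$.
\end{enumerate}
\end{prop}

Thus the intrinsic model loses at most a factor $e^{Cn}$ against the best parameter value, while the one-input models lose a factor of about $\lambda^{\nu n}$. For large $\lambda$, the duration of the excursions outweighs the cost of starting one.

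\subsection{The limit law and its consequences}

\begin{thm} \label{Thm:main}
For every $\varepsilon>0$ there exists $\lambda_0=\lambda_0(\nu,A,\varepsilon)$ with the following property. Under Assumptions \ref{Hyp:design} and \ref{Hyp:data}, if $\lambda\geqslant\lambda_0$, then with probability at least $1-\varepsilon\vartheta$:
\begin{enumerate}[(i)]
\item $\left|\log\Lambda-\frac\nu2\,n\log\lambda\right|\leqslant Cn$, and $\Lambda\geqslant e^{2n}$;
\item for $i=1,2$,
\[
\sup_{x\geqslant0}\left|\pi_G(\log\theta_i>x\Lambda\,|\,y)-e^{-x}\right|\leqslant e^{-cn};
\]
\item under $\pi_G(\cdot|y)$, the law of $\log(\theta_2/\theta_1)$ is within $e^{-cn}$ in total variation of $w_0/Z_0$, the reference posterior of the intrinsic model.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{App:main}.

\begin{cor} \label{Cor:inconsistent}
Consider a sequence of design sets satisfying Assumption \ref{Hyp:design}, with $n\to\infty$.
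\begin{enumerate}
\item If the true lengths are fixed, a draw from $\pi_G(\cdot|y)$ satisfies $\log\log\theta_i=\frac\nu4\,n\log n+O_{\PP}(n)$.
\item Suppose the design sets are dilated by $\sqrt n$, and the true lengths are fixed in $[\lambda/A,A\lambda]$ with $\lambda\geqslant\lambda_0(\nu,A,1)$. Then $\pi_G(\min(\theta_1,\theta_2)>\exp(e^n)\,|\,y)\to1$ in probability.
\end{enumerate}
\end{cor}

\begin{proof}
For the first claim, enlarge $A$ so that Assumption \ref{Hyp:data} holds with $\vartheta=1$, and let $\varepsilon$ be arbitrary. For the second, take $\varepsilon=1$ and note that $\vartheta=\lambda/\sqrt n\to0$. Dilating the design set only multiplies the lengths under $\pi_G$ by $\sqrt n$.
\end{proof}

\begin{rmq}
Ordinary posteriors do not behave in this way. Let $\Pi$ be a proper prior giving mass at least $n^{-C}$ to $\{|t-t^*|\leqslant1/n\}$. The ratio $L(t)/L(t^*)$ is the likelihood ratio of $z/|z|$, so it has mean $1$. Also, $\ell$ is $Cn$-Lipschitz (Appendix \ref{App:matern}). Hence a nonrandom set $F$ has posterior mass $O_{\PP}(n^C\Pi(F))$. With polynomial tails in $\theta$, the region in Corollary \ref{Cor:inconsistent} has negligible posterior mass.
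\end{rmq}

Even an arbitrary prior, chosen after seeing the design set, cannot reproduce $\pi_G$.

\begin{cor} \label{Cor:noprior}
For $n$ large and any design set satisfying Assumption \ref{Hyp:design}, there is no measure $\Pi$, proper or not, such that $\pi_G(dt|y)\propto L(t)\Pi(dt)$ for almost every $y$.
\end{cor}

This is proved at the end of Appendix \ref{App:main}.

\section{Conclusion}

In planar Ordinary Kriging with a rough Matérn kernel, the Gibbs reference posterior exists although the likelihood does not vanish at perfect correlation. What is lost is consistency. The more firmly the data show that both inputs matter, the rarer the resets, and the further the distribution moves toward infinite lengths. This does not contradict the theorems or the simulations of \citet{Mur18}, which concern other settings.

The result has limits. We have not computed $\lambda_0$, and we say nothing about true lengths below this threshold. The theorem concerns the stationary distribution, which a run of practical length need not approach. It does not assert that prediction is poor, since the intrinsic model may interpolate well.

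Two extensions remain open. The symmetry behind Proposition \ref{Prop:walk} is also present for smoother kernels with richer trends, for instance $\nu=3/2$ with an affine mean. We expect the same phenomenon there, but our estimates do not cover it. With three or more inputs the conditional priors need not coincide at perfect correlation, and the walk may acquire a drift.

\appendix

\section{Matérn kernels and design sets} \label{App:matern}

We write $a\asymp b$ if $cb\leqslant a\leqslant Cb$, and $a\ple b$ if $a\leqslant n^Cb$. Symmetric matrices are ordered as quadratic forms. Every statement also holds with the two axes exchanged.

\subsection{The kernel}

Put $\psi(s)=\min(1,s)^{2\nu}$ and $\varphi(s)=-sK'(s)/(1-K(s))$. The expansions of $\mathcal{K}_\nu$ at $0$ and $\infty$ \citep[Sections 9.6 and 9.7]{AS64} give the following facts.
\begin{itemize}
\item As $s\to0$, $1-K(s)=c_\nu s^{2\nu}(1+O(s^{2\delta}))$ with $c_\nu>0$, and $\varphi(s)=2\nu+O(s^{2\delta})$.
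\item For all $s>0$, $1-K(s)\asymp\psi(s)$ and $0<K(s)\leqslant Ce^{-s/2}$. The function $s\varphi'(s)$ is bounded.
\item The fourth derivatives of $x\mapsto K(|x|)$ are $O(|x|^{2\nu-4})$ on $\R^2\setminus\{0\}$.
\item $\varphi(s)\asymp(1+s)^{\nu+1/2}e^{-s}$. Hence for $s'\geqslant s$,
\begin{equation} \label{Eq:phi}
ce^{-(s'-s)}\leqslant\varphi(s')/\varphi(s)\leqslant Ce^{-(s'-s)/2}.
\end{equation}
\end{itemize}
Moreover, $\varphi$ is nonincreasing. Indeed, the derivative of $x\mapsto1-K(e^x)$ is proportional to $e^{(1+\nu)x}\int_\R\exp(\delta u-e^x\cosh u)\,du$. Marginals of log-concave functions are log-concave \citep{Pre73}. So this derivative is log-concave, and so is its primitive $1-K(e^x)$, whose logarithmic derivative is $\varphi(e^x)$. \medskip

For $\xi\in\R^n$ let $\hat\xi(\omega)=\sum_k\xi_ke^{\ii\omega\cdot x^{(k)}}$. Then $\xi\trans\Sigma_t\xi=\int|\hat\xi|^2f_t$, where
\[
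f_t(\omega)=\frac{\nu\,b_t(\omega)^{1+\nu}}{\pi\mu_1\mu_2},\qquad
b_t(\omega)=\left(1+\omega_1^2/\mu_1^2+\omega_2^2/\mu_2^2\right)^{-1}.
\]
Consequently $\mu_1\mu_2S_t$ is nondecreasing in each $t_i$, and $e^{-2\nu\tau}S_{(\tau,\tau)}$ is nonincreasing in $\tau$. As in \citet{Mur18}, we can differentiate under the integral. The first and second derivatives of $f_t$ in $t$ are bounded by $Cf_t$, so those of $S_t$ lie between $-CS_t$ and $CS_t$. Therefore
\begin{equation} \label{Eq:smooth}
\text{the first and second derivatives of $\ell$ are bounded by $Cn$.}
\end{equation}

For an even integrable $f\geqslant0$, let $S[f]$ be the matrix of the form $\xi\mapsto\int|\hat\xi|^2f$ on $\one^\perp$, in the basis $W$. Call $\xi\in\R^n$ a \emph{stencil} if it is a unit vector, is supported on at most four design points, and is orthogonal to all affine functions. Any four points carry a stencil. The next lemma uses standard arguments from scattered data approximation.

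\begin{lem} \label{Lem:matrix}
\begin{enumerate}[(a)]
\item For any finite set of distinct points, $\Sigma_t\geqslant c\,\diag(\psi(\rho_k))$, where $\rho_k$ is the $|\cdot|_t$-distance from the $k$-th point to its nearest neighbor.
\item $\Tr(S_t^{-1}S[f])\leqslant C\max(1,\theta_1)\max(1,\theta_2)\int f/f_t$.
\item Let $\xi_j$ be stencils whose supports have $|\cdot|_t$-diameter at most $Ch$. Suppose every $|\cdot|_t$-ball of radius $h$ meets at most $N$ supports. Then the matrix $(\xi_j\trans\Sigma_t\xi_{j'})$ has spectral norm at most $CN\psi(h)$.
\end{enumerate}
\end{lem}

\begin{proof}
For a Schwartz function $F(x)=\int\hat F(\omega)e^{\ii\omega\cdot x}d\omega$, the Cauchy--Schwarz inequality gives
\begin{equation} \label{Eq:dual}
\Big|\sum_k\xi_kF(x^{(k)})\Big|^2\leqslant\xi\trans\Sigma_t\xi\int|\hat F|^2/f_t .
\end{equation}

(a) Rescale the axes so that $t=0$. The last integral is then comparable to
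\[
\int |F|^2+\iint|\nabla F(x)-\nabla F(x')|^2\,|x-x'|^{-2-2\nu}\,dx\,dx'.
\]
Take $F=\sum_k\xi_k\psi(\rho_k)\chi((x-x^{(k)})/\min(1,\rho_k))$, where $\chi$ is smooth, supported in $|x|<1/2$, and $\chi(0)=1$. The supports are disjoint, so at most two terms contribute at any pair $(x,x')$. By scaling, the display is at most $C\sum_k\xi_k^2\psi(\rho_k)$. The left side of (\ref{Eq:dual}) is the square of this sum.

(b) Let $r_i=\max(1,\theta_i)$ and $F(x)=e^{\ii\omega\cdot x}\chi(x_1/r_1,x_2/r_2)$, where now $\chi$ is a smooth compactly supported function equal to $1$ on $[0,1]^2$. We have $f_t(\omega)/f_t(\omega+\eta)\leqslant C(1+r_1^2\eta_1^2+r_2^2\eta_2^2)^{1+\nu}$. So (\ref{Eq:dual}) gives $f_t(\omega)|\hat\xi(\omega)|^2\leqslant Cr_1r_2\,\xi\trans\Sigma_t\xi$. The form $|\hat\xi(\omega)|^2$ has rank at most $2$, so its trace relative to $S_t$ is at most $Cr_1r_2/f_t(\omega)$. Integrate against $f$.

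(c) If two supports are at distance $Rh$, the corresponding entry is at most $C\psi(h)(1+R)^{2\nu-4}$ in absolute value. For bounded $R$ this follows from $1-K\asymp\psi$. For large $R$ and $h\leqslant1$, apply Taylor's formula to second order in each of the two points. For large $R$ and $h>1$, use the exponential decay of $K$. At most $CN(1+R)^2$ supports lie within $Rh$ of a given one, and $4-2\nu>2$. So every absolute row sum is at most $CN\psi(h)$.
\end{proof}

\subsection{The design set}

\begin{proof}[Proof of Proposition \ref{Prop:random}]
Put $A_0=A/20$. It suffices to prove the bound $5A_0n\max(v,v^\alpha)$ for $h_1,h_2\in\{1,\frac12,\frac14,\dots\}$. The count has mean at most $4A_0nv$. Disjoint pairs of points are independent, so its variance is at most $Cn(v+v^2)$. There are $O(\log^2n)$ choices of $(h_1,h_2)$ with $v\geqslant n^{-1/2}$, and each fails with probability $O(n^{-1/2})$ by Chebyshev's inequality. Each other choice fails with probability at most $v^{1-\alpha}$ by Markov's inequality. These last bounds sum to $O(n^{-(1-\alpha)/2}\log n)$.
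\end{proof}

\begin{lem} \label{Lem:design}
\begin{enumerate}[(a)]
\item Every lag satisfies $|d_i|\geqslant A^{-2}n^{-3}$. Also, $\one\trans\Sigma_t\one\leqslant Cn(1+n/(\mu_1\mu_2))$.
\item There are lags $d,d'$ with $|d_1'|\geqslant2|d_1|$ and $|d_2'/d_1'|\geqslant2|d_2/d_1|$.
\item Let $1\leqslant a\leqslant\sqrt n$. Cover the square by a grid of cells of width $48/(a\sqrt n)$ and height $a/\sqrt n$. At least $cn$ cells contain four design points whose second coordinates differ pairwise by at least $ca/\sqrt n$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If $h_2=1$ and $h_1<A^{-2}n^{-3}$, the bound in Assumption \ref{Hyp:design} is less than $1$, because $\alpha>1/2$. For the second claim, apply the assumption with $h_i=k/\mu_i$ for $k=1,2,\dots$, and use the decay of $K$.

(b) Fix $h_1,h_2\leqslant1$ and $\eta=1/(16A)$. Counting pairs in a common cell of an $h_1\times h_2$ grid gives at least $n^2h_1h_2/4-n$ lags with $|d_i|\leqslant h_i$ for both $i$. For large $n$, at most $n^2h_1h_2/8$ of them have $|d_i|\leqslant\eta h_i$ for some $i$. So some lag has $\eta h_i<|d_i|\leqslant h_i$ for both $i$. Take $(h_1,h_2)=(1,1)$ for $d'$ and $(\eta/2,\eta^3/4)$ for $d$.

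(c) Let $h_1,h_2$ be the sides of a cell. Delete every point that has a lag with $|d_1|\leqslant h_1$ and $|d_2|\leqslant\eta h_2$ to another point. For a small constant $\eta$, this deletes at most $An(48\eta)^\alpha\leqslant n/2$ points. There are at most $n/12$ cells, so at least $n/4$ surviving points lie in cells with four or more survivors. Each cell has at most $1+1/\eta$ survivors.
\end{proof}

\section{Proofs of Propositions \ref{Prop:existence} and \ref{Prop:walk}} \label{App:sampler}

All bounds in this appendix are uniform in $y$.

\subsection{Bounds on the conditional distributions}

Let $\Gamma_t=\one\one\trans-\Sigma_t$ be the variogram matrix, so that $S_t=-W\trans\Gamma_tW$. By Lemmas \ref{Lem:matrix}(a) and \ref{Lem:design}(a),
\begin{equation} \label{Eq:cond}
\max_{k,l}(\Gamma_t)_{kl}\leqslant C\psi(\max(\mu_1,\mu_2))\ple\text{the smallest eigenvalue of }S_t.
\end{equation}
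In particular $S_t$ has condition number at most $n^C$, whence
\begin{equation} \label{Eq:osc}
\sup L/\inf L\leqslant n^{Cn}.
\end{equation}
The logarithmic derivative in $t_1$ of the entry of $\Gamma_t$ with lag $d$ is
\[
R_t(d)=\frac{\mu_1^2d_1^2}{|d|_t^2}\,\varphi(|d|_t).
\]
Write $\osc R_t$ for its maximum minus its minimum over all lags.

The prior $g_1$ is the Frobenius distance from $S_t^{-1/2}(\partial_1S_t)S_t^{-1/2}$ to the multiples of the identity. Each $R_t(d)$ is a Rayleigh quotient of this matrix. Also, $\partial_1\ell$ is $m/2$ times a Rayleigh quotient of its traceless part. Using (\ref{Eq:cond}) for the upper bound on $g_1$, we get
\begin{equation} \label{Eq:gR}
2^{-1/2}\osc R_t\leqslant g_1(t)\ple\osc R_t,\qquad |\partial_1\ell|\leqslant\tfrac m2\,g_1 .
\end{equation}
So on a line $t_2=\tau$, the function $\ell$ is $(m/2)$-Lipschitz for the length element $g_1du$. With $G=\int g_1du$, it follows that
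\begin{equation} \label{Eq:arc}
\int Lg_1\,du\geqslant\tfrac2m\left(1-e^{-mG/2}\right)\sup_uL\geqslant\tfrac1m\min(1,G)\sup_uL.
\end{equation}

\begin{lem} \label{Lem:kernel}
The density $\pi_1$ is well defined, and
\begin{align}
\pi_1(u|\tau)&\ple\exp\left(2u-n^{-C}e^{u-\tau/2}\right) &&(\tau\geqslant0), \label{Eq:K1}\\
\pi_1(u|\tau)&\ple e^{-2\delta|u-\tau|}+e^{-2\delta|u|} &&(\tau\leqslant0), \label{Eq:K2}\\
\pi_1(u|\tau)&\pge\exp(-2|u-\tau|-e^u)\,L(u,\tau)/\sup L(\cdot,\tau) &&(\tau\in\R). \label{Eq:K3}
\end{align}
\end{lem}

\begin{proof}
Let $t=(u,\tau)$ and $\Phi=\max_d\varphi(e^\tau|d_2|)$. Note that $\Phi\leqslant2$, and that $\Phi\geqslant\varphi(1)$ if $\tau\leqslant0$.

Take $d,d'$ from Lemma \ref{Lem:design}(b) and put $x=(\mu_2d_2/\mu_1d_1)^2$. As $\varphi$ is nonincreasing, $R_t(d')/R_t(d)\leqslant(1+x)/(1+4x)$. Hence $\osc R_t\pge\min(1,\mu_2/\mu_1)^2\max R_t$. Every lag has $|d|_t\leqslant\mu_2|d_2|+\mu_1$, so (\ref{Eq:phi}) gives $\max R_t\pge\min(1,\mu_1/\mu_2)^2e^{-\mu_1}\Phi$. Thus
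\begin{equation} \label{Eq:glow}
g_1(u,\tau)\pge\Phi\exp(-2|u-\tau|-e^u).
\end{equation}

Let $\tau\geqslant0$. If $u\geqslant\tau/2$, then $|d|_t-\mu_2|d_2|\geqslant\mu_1^2d_1^2/(\mu_1+2\mu_2)\geqslant d_1^2e^{u-\tau/2}/3$. So (\ref{Eq:phi}) and (\ref{Eq:gR}) give
\begin{equation} \label{Eq:gplus}
g_1(u,\tau)\ple\Phi\min(1,e^{2(u-\tau)})\exp\left(-n^{-C}e^{u-\tau/2}\right)\qquad(\tau\geqslant0).
\end{equation}
This also holds for $u<\tau/2$, where the last factor exceeds $1/e$.

Let $\tau\leqslant0$. For $u\leqslant\tau$ we have $R_t\ple e^{2(u-\tau)}$. For $\tau\leqslant u\leqslant0$ we have $|R_t-2\nu|\ple e^{-2(u-\tau)}+e^{2\delta u}$. For $u\geqslant0$ we have $R_t(d)\leqslant\varphi(e^u|d_1|)\ple e^{-2u}$. Thus
\begin{equation} \label{Eq:gminus}
g_1(u,\tau)\ple e^{-2\delta|u-\tau|}+e^{-2\delta|u|}\qquad(\tau\leqslant0).
\end{equation}

Integrating these three bounds gives $\Phi e^{-2\tau_+}\ple G\ple\Phi$. The normalizing constant of $\pi_1$ lies between the right side of (\ref{Eq:arc}) and $G\sup_uL$, and the lemma follows.
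\end{proof}

\subsection{Approximation at high correlation}

\begin{proof}[Proof of Proposition \ref{Prop:walk}]
Let $t=(u,\tau)$ with $\tau\leqslant-C\log n$ for a large $C$.

If $u\leqslant\tau/2$, then $|d|_t\leqslant2e^{\tau/2}$ for all lags. So the entries of $\Gamma_t/(c_\nu e^{2\nu\tau})$ agree with the intrinsic variogram at $s=u-\tau$, up to a relative error $O(e^{\delta\tau})$. Their logarithmic derivatives agree up to an absolute error $O(e^{\delta\tau})$.

If $u\geqslant\tau/2$, then $|d|_t=e^u|d_1|(1+O(n^Ce^\tau))$. Since $\varphi$ and $s\varphi'(s)$ are bounded, $\Gamma_t$ agrees in the same sense with the variogram of the first one-input model, up to $O(n^Ce^{\tau})$.

By (\ref{Eq:cond}), these errors are multiplied by at most $n^C$ in $\ell$ and $g_1$. Hence
\begin{equation} \label{Eq:perturb}
\begin{aligned}
|\ell(u,\tau)-\ell_0(u-\tau)|+|g_1(u,\tau)-\gamma_0(u-\tau)|&\ple e^{\delta\tau} &&(u\leqslant\tau/2),\\
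|\ell(u,\tau)-\ell_1(u)|+|g_1(u,\tau)-\gamma_1(u)|&\ple e^{\delta\tau} &&(u\geqslant\tau/2).
\end{aligned}
\end{equation}

Letting $\tau\to-\infty$ in (\ref{Eq:gminus}) gives $\gamma_j(u)\ple e^{-2\delta|u|}$ for $j=0,1$. Inequalities (\ref{Eq:gR}) and (\ref{Eq:arc}) also hold for the limit models. So $\sqrt2\int\gamma_j$ is at least the total variation of the log-ratio of the variogram values at the lags $d'$ and $d$ of Lemma \ref{Lem:design}(b). For $j=0$ this ratio goes from $|d_2'/d_2|^{2\nu}$ to $|d_1'/d_1|^{2\nu}$. For $j=1$ it goes from $|d_1'/d_1|^{2\nu}$ to $1$. In both cases $\int\gamma_j\geqslant c$. By (\ref{Eq:arc}), the claims on $Z_j$ and $w_j$ follow.

Put $\mathcal{E}(u)=e^{-2\delta|u-\tau|}+e^{-2\delta|u|}$. We have $\gamma_1(u)\ple e^{\delta\tau}$ for $u\leqslant\tau/2$, and $\gamma_0(u-\tau)\ple e^{\delta\tau}$ for $u\geqslant\tau/2$. With (\ref{Eq:gminus}) and (\ref{Eq:perturb}), this gives
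\[
\left|\frac{(Lg_1)(u,\tau)}{Z_0+Z_1}-\tilde\pi_1(u|\tau)\right|\ple\min(e^{\delta\tau},\mathcal{E}(u))\leqslant e^{\delta\tau/2}\mathcal{E}(u)^{1/2}.
\]
In particular $\int Lg_1du=(Z_0+Z_1)(1+O(n^Ce^{\delta\tau/2}))$. Since $\int e^{\delta|u|/8}\mathcal{E}^{1/2}du\leqslant Ce^{\delta|\tau|/8}$, we obtain (\ref{Eq:approx}) for $i=1$. For $-C\log n\leqslant\tau\leqslant0$, it follows directly from $\pi_1+\tilde\pi_1\ple\mathcal{E}$.

Finally, exchanging the axes replaces $S^{(0)}_s$ by $e^{2\nu s}S^{(0)}_{-s}$, and hence $w_0(s)$ by $w_0(-s)$. This gives the statements with index $2$.
\end{proof}

\subsection{The stationary distribution}

Consider the \emph{alternating chain} on $\{1,2\}\times\R$. The state $(i,\tau)$ records that $t_i=\tau$. With $i'=3-i$, the next state is $(i',u)$, where $u\sim\pi_{i'}(\cdot|\tau)$. Call this kernel $Q$.

A distribution with marginals $M_1,M_2$ is stationary for $P_y$ exactly when it equals
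\begin{equation} \label{Eq:mixture}
\tfrac12M_2(dt_2)\,\pi_1(t_1|t_2)dt_1+\tfrac12M_1(dt_1)\,\pi_2(t_2|t_1)dt_2 .
\end{equation}
Taking marginals gives $M_1=M_2\pi_1$ and $M_2=M_1\pi_2$. Conversely, if these two equations hold, then (\ref{Eq:mixture}) has marginals $M_1,M_2$ and is stationary. So stationary distributions of $P_y$ correspond bijectively to stationary distributions $M$ of $Q$, where $M$ equals $\frac12M_i$ on $\{i\}\times\R$.

Define the \emph{depth} of a state by $X(2,\tau)=-\tau$ and $X(1,\tau)=\bar s-\tau$. Let $\zeta=s-\bar s$, where $s\sim w_0/Z_0$. Under $\tilde\pi_{i'}$, the depth moves to $X\pm\zeta$ with probability $1-\kappa_{i'}$, the sign depending only on $i$. Otherwise it is reset. By Proposition \ref{Prop:walk}, $|\bar s|\leqslant C\log n$, and both $\zeta$ and the reset depth have densities $\ple e^{-2\delta|x|}$. In particular,
\begin{equation} \label{Eq:step}
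n^{-C}\leqslant\E|\zeta|\leqslant\varsigma\leqslant C\log n.
\end{equation}

\begin{proof}[Proof of Proposition \ref{Prop:existence}]
Let $V_+=e^{\delta\tau}$. For $\tau\geqslant0$, (\ref{Eq:K1}) gives $\pi_i(u|\tau)\leqslant e^{-2u}$ when $u\geqslant\frac34\tau+C\log n$. Together with (\ref{Eq:K2}), this gives $QV_+\ple e^{3\delta\tau_+/4}$ for all $\tau$. So $QV_+\leqslant\frac12V_++n^C$.

Let $V_-=e^{\eta X}$ with $\eta=\sqrt\kappa/n$. As $\zeta$ is centered, $\E e^{\pm\eta\zeta}\leqslant1+C\eta^2\log^2n\leqslant e^{\kappa/4}$. Use (\ref{Eq:approx}) for $\tau\leqslant0$ and (\ref{Eq:K1}) for $\tau\geqslant0$. We get $QV_-\leqslant(1-\kappa_{i'})e^{\kappa/4}V_-+n^C$, and so $Q^2V_-\leqslant e^{-\kappa/2}V_-+n^C$.

By (\ref{Eq:osc}) and (\ref{Eq:K3}), the transition densities are bounded below on compact sets. So $Q^2$ is irreducible and aperiodic on $\{2\}\times\R$, and the sublevel sets of $V_++V_-$ are small. For such a kernel, a geometric drift inequality implies that there is a unique stationary distribution and that it integrates the drift function \citep[Theorem 15.0.1]{MT09}. This determines $M_2$, and then $M_1=M_2\pi_1$.
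\end{proof}

Integrating the two drift inequalities and applying Markov's inequality, we also obtain
\begin{equation} \label{Eq:tails}
M(\tau>n)\ple e^{-\delta n},\qquad
\pi_G(\log\theta_2>x\,|\,y)\ple\kappa^{-1}e^{-x\sqrt\kappa/n}.
\end{equation}

From now on $T=B\log n$, where $B=B(\nu,A)$ is a large constant. In particular $|\bar s|\leqslant T/2$.

\begin{lem} \label{Lem:thin}
If $\kappa\leqslant1/2$, then $M(x_0\leqslant X\leqslant x_0+1)\ple\sqrt\kappa$ for all $x_0\geqslant T/2$.
\end{lem}

\begin{proof}
Let $\Theta$ be the supremum of these probabilities. Fix $x_0\geqslant T/2$ and put
\[
V(x)=\kappa^{-1/2}\left(1-e^{-\sqrt\kappa(x-x_0)_+}\right),\qquad\eta=\E|\zeta|/4.
\]
The difference $\E(x\pm\zeta-x_0)_+-(x-x_0)_+$ is nonnegative, and it is at least $\frac12\E|\zeta|-|x-x_0|$. The function $V(x)-(x-x_0)_+$ has a $\sqrt\kappa$-Lipschitz derivative. Hence
\[
\E V(x\pm\zeta)-V(x)\geqslant\eta\,1_{[x_0,x_0+\eta]}(x)-\varsigma^2\sqrt\kappa.
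\]
Since $0\leqslant V(x)\leqslant\min(x_+,\kappa^{-1/2})$, inequality (\ref{Eq:approx}) shows that on $\{X\geqslant x_0\}$,
\[
QV-V\geqslant\tfrac\eta2\,1_{[x_0,x_0+\eta]}(X)-(1+\varsigma^2)\sqrt\kappa-n^Ce^{-\delta X/4}.
\]
On $\{X<x_0\}$ we have $V=0$, so $QV-V\geqslant0$. The integral of $QV-V$ against $M$ is zero. Therefore $M(x_0\leqslant X\leqslant x_0+\eta)\ple\sqrt\kappa+\Theta e^{-\delta T/8}$. By (\ref{Eq:step}), a unit interval is covered by $n^C$ such intervals. So $\Theta\leqslant n^C(\sqrt\kappa+\Theta e^{-\delta T/8})$, with $C$ independent of $B$. Take $B$ large.
\end{proof}

\section{Proof of Proposition \ref{Prop:shape}} \label{App:likelihood}

A nonnegative quadratic form $Y$ in a centered Gaussian vector is a weighted sum of independent $\chi^2_1$ variables. Its variance is at most $2\E Y$ times the largest weight. Also $\E e^{-uY}\leqslant(1+2u\E Y)^{-1/2}$, which gives $\PP(Y\leqslant\eta\E Y)\leqslant2\sqrt\eta$. We shall use the identity
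\begin{equation} \label{Eq:qsup}
q(t)=\sup_{\xi\perp\one}\ (\xi\trans y)^2/\xi\trans\Sigma_t\xi .
\end{equation}
We discard five events, each of probability at most $\varepsilon\vartheta/5$.

\subsection{The global upper bound}

Let $a\in[1,\sqrt n]$ be a power of $2$. In each cell given by Lemma \ref{Lem:design}(c), choose a stencil $\xi_j$ on the four points, and let $Y_a=\sum_j(\xi_j\trans y)^2$. Lemma \ref{Lem:matrix}(a), applied to each set of four points, gives $\E Y_a\geqslant cn\psi(a/\lambda)$.

Lemma \ref{Lem:matrix}(c), with $t=t^*$, $h=a/\lambda$ and $N=Ca^2$, bounds the weights of $Y_a$ by $Ca^2\psi(a/\lambda)$. The supports are disjoint, so we also have $\Var Y_a\leqslant C\one\trans\Sigma_{t^*}\one\leqslant Cn\lambda^2$. Hence, for $\eta\leqslant1/2$,
\[
\PP(Y_a\leqslant\eta\E Y_a)\leqslant\min\left(2\sqrt\eta,\ \frac{C\min(a,\lambda)^2}{n}\right)
\leqslant C\eta^{1/8}\left(\frac{\min(a,\lambda)}{\sqrt n}\right)^{3/2}.
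\]
The sum over $a$ is at most $C\eta^{1/8}\vartheta$. Choose $\eta$ small and discard two events, one for each ordering of the axes. Then
\begin{equation} \label{Eq:Ya}
Y_a\geqslant cn\psi(a/\lambda)\quad\text{for all }a.
\end{equation}

Now let $t_1\geqslant t_2$. Let $a$ be the largest power of $2$ not exceeding $\min(\sqrt{\mu_1/\mu_2},\sqrt n)$, and put $h=\mu_1/(a\sqrt n)$. In the metric $|\cdot|_t$, the cells have width $48h$ and height at most $h$. Either their height is at least $h/4$, or the grid has at most two rows. So Lemma \ref{Lem:matrix}(c) applies with $N=C$. Taking $\xi=\sum_j(\xi_j\trans y)\xi_j$ in (\ref{Eq:qsup}) gives
\begin{equation} \label{Eq:qlow}
q(t)\geqslant cn\,\psi(a/\lambda)/\psi(h).
\end{equation}

For $\eta\leqslant1$, a lag with $|d|_t\leqslant\eta h$ has $|d_1|\leqslant\eta/(a\sqrt n)$ and $|d_2|\leqslant\min(1,h/\mu_2)\leqslant4a/\sqrt n$. By Assumption \ref{Hyp:design}, at most $Cn\eta^\alpha$ points have $\rho_k\leqslant\eta h$. Hence $\sum_k(\log(h/\rho_k))_+\leqslant Cn$. Lemma \ref{Lem:matrix}(a) gives $\Sigma_t\geqslant c\psi(h)\diag(\psi(\rho_k/h))$. By eigenvalue interlacing,
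\begin{equation} \label{Eq:detlow}
|S_t|\geqslant e^{-Cn}\psi(h)^m .
\end{equation}
Together, (\ref{Eq:qlow}) and (\ref{Eq:detlow}) give $\ell(t)\leqslant\nu m(\log(\lambda/a))_++Cn$. As $\lambda\leqslant\sqrt n$, this proves (a).

\subsection{Comparison with the true covariance}

Let $t$ lie in the strip of part (d). In this subsection the constants may depend on $s_1$. Put $\mu=\mu_2$ and $r_t=(\mu\vartheta)^{-2\nu}$. Then
\[
\frac{f_{t^*}(\omega)}{f_t(\omega)}\asymp r_t\left(\frac{\mu^2+|\omega|^2}{\vartheta^{-2}+|\omega|^2}\right)^{1+\nu}.
\]
It follows that $S_{t^*}\leqslant C(r_t+\mu^2\vartheta^2)S_t$. It also follows that $S_{t^*}\leqslant Cr_tS_t+S'$, where $S'=0$ if $\mu\leqslant1/\vartheta$, and $S'=S[f_{t^*}1_{|\omega|\leqslant\mu}]$ otherwise. Since $f_t\geqslant c\mu^{-2}$ on $|\omega|\leqslant\mu$, Lemma \ref{Lem:matrix}(b) gives $\Tr(S_t^{-1}S')\leqslant C\mu^2$. Note that $\mu^2=r_tn(\mu/\mu_c)^{2+2\nu}\leqslant Cr_tn\mu/\mu_c$.

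Thus, for any matrix $0\leqslant E\leqslant S_t$, the form $z\trans S_t^{-1}ES_t^{-1}z$ has
\begin{equation} \label{Eq:form}
\text{mean}\leqslant Cr_t\left(\Tr(S_t^{-1}E)+n\mu/\mu_c\right),\qquad
\text{weights}\leqslant Cr_t\left(1+\vartheta^2n\mu/\mu_c\right).
\end{equation}

\subsection{Short lengths and equal lengths}

Apply (\ref{Eq:form}) with $t=(\tau_c,\tau_c)$ and $E=S_t$, where we may take $s_1=1$. Here $r_tn=\mu_c^2$. So $q(\tau_c,\tau_c)/\mu_c^2$ has bounded mean and variance $O(\vartheta^2)$.

Fix $1<p<\min(2,\alpha/\nu)$ whose conjugate exponent $p'$ is an integer. By Wick's formula, $n^{-1}\sum_ky_k^{2p'}$ has bounded mean and variance at most $Cn^{-2}\one\trans\Sigma_{t^*}\one\leqslant C\vartheta^2$. By Chebyshev's inequality, after discarding two more events,
\begin{equation} \label{Eq:upper}
q(\tau_c,\tau_c)\leqslant C\mu_c^2,\qquad\sum_ky_k^{2p'}\leqslant Cn.
\end{equation}

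Put $v=n/(\mu_1\mu_2)$. Order the design points along a path. The covariance matrix of the $m$ successive increments has determinant $n|S_t|$. By Hadamard's inequality, $|S_t|$ is at most the product of $C\psi(|d|_t)$ over the steps $d$ of the path. In particular $|S_t|\leqslant C^m$.

Suppose that $v^{-1/2}\leqslant\min(\mu_1,\mu_2)$. In the metric $|\cdot|_t$ the domain is a $\mu_1\times\mu_2$ rectangle. Sweeping it back and forth in strips of height $v^{-1/2}$, as in \citet{Few55}, gives a path of length at most $Cnv^{-1/2}$. By the inequality of arithmetic and geometric means,
\begin{equation} \label{Eq:detup}
|S_t|\leqslant C^mv^{-\nu m}.
\end{equation}

\emph{Proof of (c).} For $\tau\leqslant\tau_c$, monotonicity along the diagonal gives $e^{2\nu\tau}q(\tau,\tau)\leqslant C\mu_c^{2+2\nu}=Cn\vartheta^{-2\nu}$. Combine this with (\ref{Eq:detup}). \medskip

\emph{Proof of (b).} Let $t_1,t_2\geqslant\tau_c$. It suffices to show that $|S_t|=e^{O(n)}(1+v)^{-\nu m}$ and $q(t)\asymp n/(1+v)$.

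The upper bound on $|S_t|$ has just been proved, both for $v\leqslant1$ and for $v\geqslant1$. The lower bound follows from (\ref{Eq:detlow}), since $h\geqslant v^{-1/2}$.

For the lower bound on $q$, take the largest $a$ in (\ref{Eq:Ya}), so that $Y_a\geqslant cn$. By (\ref{Eq:upper}), $\sum_j(\xi_j\trans y)^4\leqslant Cn$. Hölder's inequality then gives $\sum_j|\xi_j\trans y|\geqslant cn$. The vector $\xi=\sum_j\operatorname{sign}(\xi_j\trans y)\xi_j$ has entries in $[-1,1]$. So (\ref{Eq:qsup}) gives $q(t)\geqslant cn^2/\one\trans\Sigma_t\one\geqslant cn/(1+v)$.

For the upper bound on $q$, the monotonicity of $\mu_1\mu_2S_t$ and (\ref{Eq:upper}) give $q(t)\leqslant C\mu_1\mu_2=Cn/v$. This suffices if $v\geqslant1$. If $v\leqslant1$, then for $\eta\leqslant1$ at most $An\eta^{2\alpha}$ points have $\rho_k\leqslant\eta$. So $\sum_k\psi(\rho_k)^{-p}\leqslant Cn$. By Lemma \ref{Lem:matrix}(a) and Hölder's inequality,
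\[
q(t)\leqslant y\trans\Sigma_t^{-1}y\leqslant C\sum_ky_k^2/\psi(\rho_k)\leqslant Cn.
\]

\subsection{Convergence to the intrinsic likelihood}

We prove (d), allowing constants to depend on $s_1$ again. Let $E_t=S[b_tf_t]\leqslant S_t$ and $e(t)=z\trans S_t^{-1}E_tS_t^{-1}z$. Since $(\partial_1+\partial_2)f_t=(2\nu-2(1+\nu)b_t)f_t$,
\[
(\partial_1+\partial_2)\ell=(1+\nu)\left(\Tr(S_t^{-1}E_t)-m\,e(t)/q(t)\right).
\]
Split the frequencies according to whether $b_t\leqslant\eta$. Lemma \ref{Lem:matrix}(b) bounds the trace by $m\eta+C\max(1,\mu)^2/\eta$. Optimizing over $\eta$ and using $\mu_c\leqslant\sqrt n$, we find that it is at most $CU(t)$, where $U(t)=\sqrt n+n\mu/\mu_c$.

By (\ref{Eq:qlow}), $q(t)\geqslant cnr_t$ in the strip. Hence $|(\partial_1+\partial_2)\ell|\leqslant CU(t)H(t)$, where $H=1+e/(r_tU)$. By (\ref{Eq:form}) and $n^{-1/2}\leqslant\vartheta$, the variable $H(t)$ has mean at most $C$ and variance at most $C\vartheta$. By Minkowski's inequality, so does the integral of $H(t)(1+|t_2-\tau_c|)^{-2}$ over the strip. After discarding a fifth event, this integral is at most $C$.

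For $t_2\leqslant-T$, (\ref{Eq:perturb}) gives $|\ell(t)-\ell_0(t_1-t_2)|\leqslant1$. For $-T\leqslant\tau\leqslant\tau_c+s_1$, integration along diagonal lines from $t_2=-T$ gives
\[
\int_{-s_1}^{s_1}|\ell(\tau+s,\tau)-\ell_0(s)|\,ds\leqslant J:=C\left(ne^{(\tau-\tau_c)/2}+\sqrt n\log^2n\right).
\]
The integrand is $Cn$-Lipschitz by (\ref{Eq:smooth}), and $J\leqslant Cn$. So its supremum is at most $C\sqrt{nJ}$, which is (d). \qed

\section{Proof of the limit law} \label{App:main}

Let $\ell_0^*=\sup\ell_0$. Parts (a) and (c) of Proposition \ref{Prop:shape} yield constants $s_0$ and $\lambda_0$, independent of $s_1$, such that for $\lambda\geqslant\lambda_0$,
\begin{equation} \label{Eq:ridge}
\ell(t)\leqslant\ell_0^*-n\quad\text{whenever }|t_1-t_2|\geqslant s_0.
\end{equation}
We work on the event of Proposition \ref{Prop:shape} with $s_1=2s_0+2$.

Parts (a) and (c) also give $\ell_0^*=\nu n\log\lambda+O(n)$. For $i=1,2$, part (a) gives $\sup\ell_i\leqslant Cn$. As $u\to+\infty$, both $\ell_i(u)$ and $\ell(u,u)$ tend to the log-likelihood of the identity matrix. So (b) gives $\sup\ell_i\geqslant-Cn$. By Proposition \ref{Prop:walk},
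\begin{equation} \label{Eq:kappa}
\log\kappa=-\nu n\log\lambda+O(n).
\end{equation}
Together with (\ref{Eq:step}), this proves (i) once $\lambda_0$ is large enough. We may also assume $\kappa\leqslant e^{-n}$.

\subsection{Escape from moderate lengths}

\begin{lem} \label{Lem:escape}
From any state with $-T\leqslant\tau\leqslant n$, the alternating chain visits $\{-T-s_0-2\leqslant\tau\leqslant-T\}$ within $C\log^3n$ steps with probability at least $e^{-Cn}$.
\end{lem}

\begin{proof}
Suppose first that $\tau>\tau_c$, and, by symmetry, that $t_1$ is updated next. For $u\geqslant\tau_c$, part (b) of Proposition \ref{Prop:shape} gives $\ell(u,\tau)\leqslant\ell(\tau_c,\tau)+Cn$. By (\ref{Eq:gR}) and (\ref{Eq:gplus}), $|\partial_1\ell(u,\tau)|\ple e^{2u}$. So $\ell(u,\tau)\leqslant\ell(-T,\tau)+1$ for $u\leqslant-T$. Thus $\ell(\cdot,\tau)$ comes within $Cn$ of its supremum at some point of $[-T,\tau_c]$. By (\ref{Eq:smooth}), it does so on a subinterval of length $1$. By (\ref{Eq:K3}), the chain enters $[-T,\tau_c]$ in one step with probability at least $e^{-Cn}$.

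Now start from $\tau_0\in[-T,\tau_c]$, and let $\tau_1,\tau_2,\dots$ be the successive values. By (\ref{Eq:ridge}), $\ell_0$ has a maximizer $\hat s\in[-s_0,s_0]$. Bound (\ref{Eq:smooth}) passes to $\ell_0$, so $\ell_0(s)\geqslant\ell_0^*-Cn(s-\hat s)^2$. At step $k$ we require
\[
-2k^{-2/3}\leqslant\tau_k-\tau_{k-1}\mp\hat s\leqslant-k^{-2/3},
\]
with the upper sign when $t_1$ is updated. The signs alternate, so $\tau_k\leqslant\tau_c+s_0-k^{1/3}$. The point $t$ formed by $\tau_{k-1}$ and $\tau_k$ satisfies $|t_1-t_2-\hat s|\leqslant2k^{-2/3}$.

Put $\Delta_k=nk^{-4/3}+ne^{-k^{1/3}/4}+n^{3/4}\log n$. Part (d) gives $\ell(t)\geqslant\ell_0^*-C\Delta_k$. Part (d) and (\ref{Eq:ridge}) give $\ell\leqslant\ell_0^*+C\Delta_k$ on the whole line along which step $k$ moves. Also $e^{\tau_k}\leqslant C\sqrt n$. By (\ref{Eq:K3}), for $k\leqslant n$ the requirement at step $k$ has conditional probability at least $e^{-C\Delta_k}$.

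Since $\tau_c\leqslant\frac12\log n$, such a path passes below $-T$ within $C\log^3n$ steps. It overshoots by at most $s_0+2$. The sum of the $\Delta_k$ over these steps is at most $Cn$.
\end{proof}

By stationarity and Lemma \ref{Lem:thin},
\[
e^{-Cn}M(-T\leqslant\tau\leqslant n)\leqslant C\log^3n\cdot M(-T-s_0-2\leqslant\tau\leqslant-T)\ple\sqrt\kappa .
\]
Lemma \ref{Lem:thin} also gives $M(T/2\leqslant X\leqslant n)\ple\sqrt\kappa$, and (\ref{Eq:tails}) controls $M(\tau>n)$. None of the constants depends on $\lambda$. So by (\ref{Eq:kappa}), after enlarging $\lambda_0$,
\begin{equation} \label{Eq:deep}
M(X\leqslant n)\leqslant e^{-cn}.
\end{equation}
Claim (iii) follows from (\ref{Eq:mixture}), (\ref{Eq:deep}), (\ref{Eq:approx}) and $\kappa\leqslant e^{-n}$.

\subsection{Identification of the limit}

Exponential stationary profiles are familiar for diffusions with resetting \citep{EM11}. We identify ours with a test function, in the manner of Stein's method. For $\omega\in\R$, let $F(x)=0$ for $x\leqslant0$, and
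\[
F(x)=e^{\ii\omega x}-1+\ii\omega(e^{-x}-1)\quad\text{for }x\geqslant0 .
\]
Then $F(0)=F'(0)=0$, and for $x>0$,
\begin{equation} \label{Eq:stein}
F''(x)-F(x)=1+\ii\omega-(1+\omega^2)e^{\ii\omega x}.
\end{equation}
Put $N=|\omega|(1+\omega^2)$. Away from $0$ we have $|F''|,|F'''|\leqslant2N$, and so $|F(x)|\leqslant Nx_+^2$.

Let $V=F(X/\Lambda)$. Recall that $\varsigma^2/\Lambda^2=\kappa$ and $\Lambda^{-2}\ple\kappa$. At a state $(i,\tau)$ with $X>n$,
\begin{equation} \label{Eq:generator}
QV=(1-\kappa_{i'})V+\tfrac\kappa2F''(X/\Lambda)+O(N\kappa e^{-cn}).
\end{equation}
Indeed, there are four errors.
\begin{itemize}
\item Replacing $\pi_{i'}$ by $\tilde\pi_{i'}$ costs $\ple N\Lambda^{-2}e^{-\delta n/4}$, by (\ref{Eq:approx}).
\item A reset contributes $\ple N\kappa\Lambda^{-2}$.
\item The Taylor remainder is at most $CN(\Lambda^{-3}\E|\zeta|^3+\Lambda^{-2}\E[\zeta^21_{|\zeta|>n}])$.
\item Dropping the factor $1-\kappa_{i'}$ in front of $F''$ costs at most $N\kappa^2$.
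\end{itemize}
At a state with $X\leqslant n$, each of the three main terms of (\ref{Eq:generator}) has modulus $\ple N\kappa$, by (\ref{Eq:K1}) and (\ref{Eq:K2}). Such states have exponentially small mass by (\ref{Eq:deep}).

Let $a_i$ and $a_i''$ be the integrals of $F(X/\Lambda)$ and $F''(X/\Lambda)$ against $M_i$. Integrating (\ref{Eq:generator}) gives
\[
a_{i'}=(1-\kappa_{i'})a_i+\tfrac\kappa2a_i''+O(N\kappa e^{-cn}),\qquad i=1,2.
\]
Substitute each equation into the other and divide by $\kappa-\kappa_1\kappa_2$. We find $a_i=\frac12(a_1''+a_2'')+O(Ne^{-cn})$ for both $i$. Thus $(F''-F)(X/\Lambda)$ has integral $O(Ne^{-cn})$ against $M$. By (\ref{Eq:stein}) and (\ref{Eq:deep}),
\[
\left|\int e^{\ii\omega X_+/\Lambda}\,dM-\frac1{1-\ii\omega}\right|\leqslant C|\omega|e^{-cn}.
\]

We now apply Esseen's smoothing inequality \citep[Section XVI.3]{Fel71}. For any $\Omega>0$, it bounds the Kolmogorov distance from the law of $X_+/\Lambda$ to the standard exponential law by $C\Omega e^{-cn}+C/\Omega$. Take $\Omega=e^{cn/2}$.

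The law of $X$ under $M$ is the equal mixture of the laws of $\log\theta_1+\bar s$ and $\log\theta_2$ under $\pi_G$. By (iii) and Proposition \ref{Prop:walk}, $|\log\theta_1-\log\theta_2|\leqslant n$ outside a set of exponentially small mass. Since $\Lambda\geqslant e^{2n}$, claim (ii) follows for each coordinate. This proves Theorem \ref{Thm:main}. \qed

\begin{proof}[Proof of Corollary \ref{Cor:noprior}]
Suppose that $\Pi$ exists. Apply Theorem \ref{Thm:main} with $\varepsilon=1/2$, once with $\lambda=\lambda_0$ and once with $\lambda=\sqrt n$. Both events have positive Lebesgue measure. So we can choose $y$ in the first and $y'$ in the second such that Bayes' formula holds for both. By (\ref{Eq:osc}),
\[
\pi_G(\cdot|y')\leqslant n^{Cn}\pi_G(\cdot|y).
\]
Apply this to the set $\{\log\theta_2>\Lambda(y')\}$. By (ii), the left side is at least $1/3$. By (i) and (\ref{Eq:step}), $\kappa(y)\geqslant e^{-Cn}$ and $\Lambda(y')\geqslant n^{\nu n/4}e^{-Cn}$. So (\ref{Eq:tails}) bounds the right side by $n^{Cn}\exp(-n^{\nu n/4}e^{-Cn})$, which tends to $0$. This is a contradiction for large $n$.
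\end{proof}

\begin{thebibliography}{99}

\bibitem[Abramowitz and Stegun(1964)]{AS64}
M.~Abramowitz and I.~A. Stegun. \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.

\bibitem[Bachoc(2014)]{Bac14}
F.~Bachoc. Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. \emph{Journal of Multivariate Analysis}, 125:1--35, 2014.

\bibitem[Barthelmé et~al.(2023)]{BATU23}
S.~Barthelmé, P.-O. Amblard, N.~Tremblay, and K.~Usevich. Gaussian process regression in the flat limit. \emph{Annals of Statistics}, 51, 2023. arXiv:2201.01074.

\bibitem[Berger et~al.(2001)]{BDOS01}
J.~O. Berger, V.~De~Oliveira, and B.~Sansó. Objective Bayesian analysis of spatially correlated data. \emph{Journal of the American Statistical Association}, 96:1361--1374, 2001.

\bibitem[Evans and Majumdar(2011)]{EM11}
M.~R. Evans and S.~N. Majumdar. Diffusion with stochastic resetting. \emph{Physical Review Letters}, 106:160601, 2011.

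\bibitem[Feller(1971)]{Fel71}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, second edition, 1971.

\bibitem[Few(1955)]{Few55}
L.~Few. The shortest path and the shortest road through $n$ points. \emph{Mathematika}, 2:141--144, 1955.

\bibitem[Hobert and Casella(1996)]{HC96}
J.~P. Hobert and G.~Casella. The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. \emph{Journal of the American Statistical Association}, 91:1461--1473, 1996.

\bibitem[Li(2022)]{Li22}
C.~Li. Bayesian fixed-domain asymptotics for covariance parameters in a Gaussian process model. \emph{Annals of Statistics}, 50, 2022. arXiv:2010.02126.

\bibitem[Liu et~al.(2014)]{LGHSK14}
J.~Liu, A.~Gelman, J.~Hill, Y.-S. Su, and J.~Kropko. On the stationary distribution of iterative imputations. \emph{Biometrika}, 101:155--173, 2014.

\bibitem[Meyn and Tweedie(2009)]{MT09}
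S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.

\bibitem[Muré(2018)]{Mur18}
J.~Muré. A comprehensive Bayesian treatment of the Universal Kriging model with Matérn correlation kernels. arXiv:1801.01007, 2018.

\bibitem[Muré(2019)]{Mur19}
J.~Muré. Optimal compromise between incompatible conditional probability distributions, with application to Objective Bayesian Kriging. \emph{ESAIM: Probability and Statistics}, 23:271--309, 2019.

\bibitem[Muré(2021)]{Mur21}
J.~Muré. Propriety of the reference posterior distribution in Gaussian process modeling. \emph{Annals of Statistics}, 49, 2021. arXiv:1805.08992.

\bibitem[Paulo(2005)]{Pau05}
R.~Paulo. Default priors for Gaussian processes. \emph{Annals of Statistics}, 33:556--582, 2005.

\bibitem[Prékopa(1973)]{Pre73}
A.~Prékopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

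\bibitem[Zhang(2004)]{Zha04}
H.~Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{Journal of the American Statistical Association}, 99:250--261, 2004.

\end{thebibliography}

\end{document}
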